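# Mesh Dependence of Curvilinear Line Search Methods Based on Indefinite Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the curvilinear search of Ferris, Lucidi and Roma, whose directions come from the Bunch–Parlett factorization, inherits the mesh independence of Newton's method. We study finite difference discretizations, with mesh size $h$, of semilinear energies whose nonlinearities have bounded second and third derivatives, and we measure lengths in the energy norm. In one space dimension the answer is yes. In two and three dimensions, whatever the pivot order, each negative eigenvalue of a pivot block of order $b$ yields curvature of size only $O(b\kappa)$. Here $\kappa$ is the capacity of a node, namely $1/\log(1/h)$ and $h$ respectively. If the factorization depends only on the Hessian and the safeguard against tiny pivots is inactive, the method can need $\Omega(1/(b\kappa))$ iterations to reach a fixed accuracy. One final block of order $O(1/\kappa)$, with two parameters rescaled, restores a mesh independent iteration bound.

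## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\; f(x)=\tfrac12x^TAx+h^m\sum_i\psi_i(x_i),\tag{1}$$

the finite difference form of $\int\frac12|\nabla x|^2+\psi(\cdot,x)$ on $(0,1)^m$, $m\le3$, with zero boundary values. The functions $\psi_i$ may be nonconvex, but their second and third derivatives are assumed bounded. We write $g$ and $H$ for the gradient and the Hessian of $f$.

Near a regular solution, the behavior of Newton's method on such problems does not deteriorate as $h\to0$ [1]. Farther away $H$ may be indefinite. Moré and Sorensen [12] use the Bunch–Parlett factorization $H=WDW^T$ [2] to obtain a descent direction $s$ and a direction of negative curvature $d$, and they search along $x+\alpha^2s+\alpha d$. Ferris, Lucidi and Roma [7] obtain the pair by splitting the Newton step according to the signs of the pivots, and they add the nonmonotone stabilization of [10]. They leave large scale problems for further study.

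Unlike the Newton step, this splitting depends on the pivot order. It is therefore natural to ask whether it survives mesh refinement, and whether a good pivot order can make it do so.

The estimates we know do not decide this. Guarantees for directions and modified Hessians obtained by factorization involve $n$ or the condition number of $W$ [4, 6, 8, 12], and they concern particular pivot rules. Mesh independence results such as [1, 11] concern steps that are defined without reference to a factorization. Dimension free complexity bounds [5, 14] assume that a fixed fraction of the most negative curvature can be computed, which is the point at issue here.

We show that the answer is governed by

$$\kappa=\kappa(h)=\begin{cases}1,&m=1,\\ 1/\log(1/h),&m=2,\\ h,&m=3.\end{cases}$$

Our results, all in exact arithmetic and in the energy norm, are the following.

- For every pivot order, the direction attached to a negative eigenvalue of a pivot block of order $b$ has curvature of size $O(b\kappa)$, even if $H$ has negative curvature of order one (Theorem 3.3).
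- For every pivot rule that depends only on $H$ and uses blocks of order at most $b$, the method of [7] can need $\Omega(1/(b\kappa))$ iterations, provided its pivot safeguard is inactive. The bad problem depends on $h$ and on the rule, but its constants do not (Theorem 4.1).
- For $m=1$, Bunch–Parlett pivoting gives a mesh independent iteration bound. For $m=2,3$, so does a factorization with one block of order $O(1/\kappa)$, once the safeguard and the weight in $d$ are rescaled (Theorem 5.3 and Propositions 6.1 and 6.2).

The quantity $\kappa$ is familiar elsewhere. It governs the "crushed ice" problem, in which small holes raise the eigenvalues of the Laplacian in proportion to their total capacity [13]. It also appears in the discrete Sobolev inequalities that limit hierarchical bases and vertex coarse spaces [15, 16]. We borrow both ideas. The link is that the nodes not yet eliminated act as holes, so that eliminating one more node changes the low spectrum very little.

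Section 2 fixes the problem class and the algorithm. Section 3 bounds the curvature, and Section 4 derives the slow convergence. Section 5 proves mesh independence under two conditions, and Section 6 gives factorizations that satisfy them.

## 2 Problem class and algorithm

Let $1/h\ge2$ be an integer and $\Omega=h\mathbb Z^m\cap(0,1)^m$. Vectors are functions on the lattice $h\mathbb Z^m$ that vanish outside $\Omega$. We write $|x|$ for the Euclidean norm and put

$$\|x\|^2=x^TAx=h^{m-2}\sum_{\text{edges }ij}(x_i-x_j)^2,\qquad \|x\|_0^2=h^m|x|^2,\qquad \|g\|_*^2=g^TA^{-1}g.$$

We call $x$ *harmonic* on $J$ if $(Ax)_J=0$. The eigenvalues of $h^{-m}A$ are $4h^{-2}\sum_{a=1}^m\sin^2(\pi j_ah/2)\ge4|j|^2$, where $1\le j_a<1/h$. We use the discrete maximum principle, the entrywise inequality $A^{-1}\ge0$, and the standard estimates for $m\le3$:

$$\|x\|_0\le\|x\|,\qquad h^m\sum_i|x_i|^3\le C\|x\|^3,\qquad \|h^mA^{-1}r\|_\infty\le C\|r\|_0.\tag{2}$$

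The letters $c$ and $C$ denote positive constants independent of $h$, and $\asymp$ denotes equality up to such constants. In Sections 3 and 4 these constants are absolute.

For $L\ge1$, let $\mathcal P_h(L)$ consist of the pairs $(f,x_0)$ such that $f$ is coercive and of the form (1), with $\psi_i\in C^3$ and

$$|\psi_i''|\le L,\qquad|\psi_i'''|\le L,\qquad f(x_0)-\min f\le L.$$

Every Hessian then has the form

$$H=A+h^m\operatorname{diag}(V_i),\qquad |V_i|\le L.\tag{3}$$

Put $\mu(x)=\max\{0,\max_{v\ne0}(-v^TH(x)v/\|v\|^2)\}$, so that $\mu\le L$. A point is *$\varepsilon$-critical* if $\|g\|_*\le\varepsilon$ and $\mu\le\varepsilon$.

A *factorization* consists of an ordered partition of $\Omega$ into blocks and an identity $H=WDW^T$. The matrix $D$ is block diagonal, and $W$ is block lower triangular with identity diagonal blocks. The *width* is the size of the largest block, so the Bunch–Parlett factorization has width at most 2.

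Let $z_j$ be orthonormal eigenvectors of $D$, each supported in one block, with eigenvalues $\lambda_j$. The vectors $u_j=W^{-T}z_j$ form an $H$-orthogonal basis, and $u_j^THu_j=\lambda_j$. Given a safeguard $\delta>0$, set $\bar\lambda_j=\delta$ if $|\lambda_j|<\delta$, and $\bar\lambda_j=\lambda_j$ otherwise. With $\hat g_j=g^Tu_j$, the directions of [7] are

$$s=-\sum_{\bar\lambda_j>0}\frac{\hat g_j}{\bar\lambda_j}u_j,\qquad d_-=\sum_{\bar\lambda_j<0}\frac{\hat g_j}{\bar\lambda_j}u_j,\qquad u=\pm\sum_{\lambda_j<0}u_j,\qquad d=d_-+\eta u.$$

The sign is chosen so that $g^Tu\le0$. If no $\lambda_j$ is negative, then $d=0$. Otherwise

$$\eta=\frac1\nu\min\Big\{1,\frac{\beta}{\|g\|_*}\Big\}\min\Big\{1,\frac{|\lambda_{\min}|}{\nu^2}\Big\}.$$

The choice $\nu=1$ gives the *original weight* of [7], and $\nu=\|u\|$ gives what we call the *normalized weight*.

We run Algorithm NMS of [7] with these directions and norms. Only the following properties are needed.

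**Algorithm NMS.** The parameters are $\Delta_0>0$, $\beta\in(0,1)$, $\gamma\in(0,\frac12)$, $0<\sigma_1<\sigma_2<1$ and an integer $M\ge0$. Each iteration is of one of two kinds.

- An *unchecked step* moves from $x$ to $x+s+d$. It is allowed only if $\|s\|+\|d\|\le\Delta$. The tolerance $\Delta$ starts at $\Delta_0$ and is multiplied by $\beta$ after each such step.
- A *line search* starts from the last point $x$ whose value was recorded. Beginning with $\alpha=1$, it multiplies $\alpha$ by factors in $[\sigma_1,\sigma_2]$ until

$$f(x+\alpha^2s+\alpha d)\le F-\gamma\alpha^2\Gamma,\qquad \Gamma:=-g^Ts-\tfrac12d^THd.\tag{4}$$

The algorithm records $f(x_0)$ and the value reached by each line search. At the start of an iteration it may also record the current value, if this is below $F$. The reference value $F$ is the maximum over a window of at most $M+1$ most recently recorded values, and a value that has left the window never returns. Hence $F$ is nonincreasing, and $f(x)\le F\le f(x_0)$ in (4).

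## 3 Curvature analysis

We begin with the classical estimate for the capacity of a node. For a multiple $\ell\ge2h$ of $h$, let $\chi_{k,\ell}$ be the lattice function of least energy that equals 1 at $k$ and vanishes outside $k+(-\ell,\ell)^m$. It need not vanish outside $\Omega$, and its norms are given by the same lattice sums. Write $\chi_k=\chi_{k,1}$.

**Lemma 3.1** *We have $\|\chi_{k,\ell}\|^2\asymp\ell^{m-2}\kappa(h/\ell)$ and $\|\chi_k\|_0\asymp\kappa(h)$.*

**Proof** By scaling we may take $\ell=1$. The Dirichlet eigenfunctions of the cube of side 2 are products of sines, indexed by $1\le j_a<2/h$, with eigenvalues $\omega_j\asymp|j|^2$. When normalized in $\|\cdot\|_0$, they equal $\pm1$ at the center if every $j_a$ is odd, and vanish there otherwise.

Let $\Sigma_p$ be the sum of $\omega_j^{-p}$ over these odd indices. Minimization in this basis gives $\|\chi_k\|^2=1/\Sigma_1$ and $\|\chi_k\|_0^2=\Sigma_2/\Sigma_1^2$. For $m\le3$ we have $\Sigma_1\asymp1/\kappa$ and $\Sigma_2\asymp1$. □

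**Lemma 3.2** *Let $J,B\subset\Omega$ be disjoint, with $|B|\le b$. If $e$ is supported in $J\cup B$ and harmonic on $J$, then*

$$\|e\|_0\le C\sqrt{b\kappa}\,\|e\|\qquad\text{and}\qquad\|e\|_0\le C\sqrt b\,\kappa\,|e_B|.$$

**Proof** For $k\in B$, the function $\chi_k$ is nonnegative. It is harmonic on $J$, because its cube contains $\Omega$. The maximum principle gives $|e_i|\le\sum_{k\in B}|e_k|\chi_k(i)$, and the second inequality follows from Lemma 3.1.

If $B=\{k\}$, then also $\|e\|\ge|e_k|\,\|\chi_k\|$, which proves the first inequality in this case. In general, list the nodes of $B$ as $k_1,k_2,\dots$. Let $e^t$ equal 1 at $k_t$, be harmonic on $J\cup\{k_1,\dots,k_{t-1}\}$, and vanish elsewhere. These vectors are $A$-orthogonal, and $e=\sum c_te^t$ for some coefficients $c_t$. By the one-node case,

$$\|e\|_0\le C\sqrt\kappa\sum_t|c_t|\,\|e^t\|\le C\sqrt{b\kappa}\,\|e\|.\qquad\square$$

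**Theorem 3.3** *Let $H$ satisfy (3), and let $J,B$ be as in Lemma 3.2. If $v$ is supported in $J\cup B$ and $(Hv)_J=0$, then*

$$-v^THv\le CL^2b\kappa\,\|v\|_0^2\qquad\text{and}\qquad -v^THv\le CL\sqrt b\,\kappa\,|v_B|\,\|v\|_0.\tag{5}$$

*In particular, every factorization of width at most $b$ satisfies*

$$-u_j^THu_j\le CL^2b\kappa\,\|u_j\|^2\qquad\text{for all }j.$$

**Proof** Let $e$ be harmonic on $J$ and agree with $v$ elsewhere. Since $v-e$ is supported in $J$, we have $v^TH(v-e)=0$ and $e^TA(v-e)=0$. Therefore

$$v^THv=v^THe=\|e\|^2+h^m\sum_iV_iv_ie_i\ge\|e\|^2-L\|v\|_0\|e\|_0.\tag{6}$$

For the first bound in (5), insert the first inequality of Lemma 3.2 and minimize over $\|e\|$. For the second, drop $\|e\|^2$ and insert the other inequality.

Finally, let $B$ be the block of $z_j$ and $J$ the union of the earlier blocks. By triangularity, $u_j$ is supported in $J\cup B$, and $Hu_j=\lambda_jWz_j$ vanishes on $J$. □

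The theorem covers the vector $u_j$ with least $\lambda_j$, which is the direction of [12]. It also covers the partial Cholesky direction of [8], with $b=2$. When $H$ has one negative eigenvalue, $d_-$, $u$ and $d$ are multiples of a single $u_j$ and are covered too.

The loss is real. Consider

$$H_*=A-\omega h^mI,\qquad\omega=(m+1)\pi^2.$$

For small $h$ this matrix has one negative eigenvalue, it has $\mu\ge1/m$, and it satisfies $\|H_*x\|_*\ge c\|x\|$.

The modified Hessian $\tilde H=W|D|W^T$, used in [12] and as a preconditioner in [9], suffers in the same way for any number of negative eigenvalues.

**Corollary 3.4** *Let $H$ satisfy (3), have a negative eigenvalue, and obey $\|Hx\|_*\ge c_H\|x\|$ for all $x$, where $c_H>0$. For every factorization of width at most $b$,*

$$\lambda_{\min}(A^{-1}\tilde H)\le CL^2b\kappa,\qquad\lambda_{\max}(A^{-1}\tilde H)\ge\frac{c_H^2}{CL^2b\kappa}.$$

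**Proof** Take $v=u_j/\|u_j\|$ with $\lambda_j<0$. Then $\tilde Hv=-Hv$, so $v^T\tilde Hv\le CL^2b\kappa$. Moreover $c_H^2\le\|\tilde Hv\|_*^2\le\lambda_{\max}(A^{-1}\tilde H)\,v^T\tilde Hv$. □

## 4 Slow convergence with small pivot blocks

Small curvature makes $d_-$ very long. The line search must then take $\alpha$ so small that both the Newton part $\alpha^2s$ and the decrease demanded by (4) become negligible. The next theorem shows that this can stall the method far from stationarity.

**Theorem 4.1** *There are absolute constants $L_0$ and $c_0>0$ with the following property. Suppose that the factorization is determined by the Hessian and has width at most $b$, and that $\delta\le\min_j|\lambda_j|$ for the factorization of $H_*$. Let either weight be used, and let $\theta=b\kappa$ be sufficiently small in terms of $\Delta_0,\sigma_1,\sigma_2$. In each case below there is a problem in $\mathcal P_h(L_0)$ on which*

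$$\|g(x_k)\|_*\ge\tfrac12\qquad\text{for all }k\le c_0/\theta.$$

(a) *$M\ge0$ is arbitrary, and the backtracking factors are suitably chosen in $[\sigma_1,\sigma_2]$.*

(b) *$M\ge2$, the window always has its greatest allowed length, and every backtracking factor is $\frac12$.*

**Proof** Since $\theta$ is small, so is $h$. Write $[x]=\|x\|+\|x\|_\infty$. If $x=h^mH_*^{-1}r$, then $\|x\|\le C\|r\|_0$ and $x=h^mA^{-1}(r+\omega x)$. Hence (2) gives

$$[h^mH_*^{-1}r]\le C\|r\|_0.\tag{7}$$

*The direction.* Let $\lambda_1$ be the only negative eigenvalue of $D$ in the factorization of $H_*$. Let $B$ be its block and $J$ the union of the earlier blocks. Those blocks of $D$ are positive definite. Thus $\pm u_1$ are the only minimizers of $x^TH_*x$ among vectors supported in $J\cup B$ with $|x_B|=1$.

The off-diagonal entries of $H_*$ are nonpositive, so taking absolute values entrywise does not increase this form. We may therefore assume $u_1\ge0$. Then $H_*u_1$ is zero on $J$, equals $\lambda_1u_1$ on $B$, and is nonpositive at the other nodes, where $u_1$ vanishes.

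Put $v=u_1/\|u_1\|$ and $\xi=-v^TH_*v>0$. From $H_*v\le0$ we get $0\le v\le\omega h^mA^{-1}v\le C_v$ for an absolute constant $C_v$. The two bounds in (5) give $\xi\le C\theta$ and $\xi\|u_1\|\le C\theta$. Thus, for either weight,

$$\xi\le C\theta,\qquad\xi\eta\|u_1\|\le C\theta.\tag{8}$$

Let $T=\{i:v_i^2\ge1/(2\omega)\}$. Since $\omega\|v\|_0^2=1+\xi$ and $v\le C_v$, we have $h^m|T|\ge c$.

*The problem.* Fix a smooth convex function $\rho$ with $\rho(t)=|t-\frac34|$ for $|t-\frac34|\ge\frac18$. Fix a smooth $P\ge0$ that vanishes for $|t|\le2C_v+1$ and equals $\omega t^2/2$ for large $|t|$. For $a\in[1,2]$ and $\zeta\in[0,\frac1{100}]$, put $\varphi(t)=a(\rho(t)-\zeta t)$ and

$$f(x)=\tfrac12x^TH_*x+\frac1{|T|}\sum_{i\in T}\varphi(x_i/v_i)+h^m\sum_iP(x_i),\qquad x_0=0.$$

Then $f(0)=3a/4$ and $f(x)\ge\frac12\|x\|^2-C$. Both $h^m|T|$ and the $v_i$, $i\in T$, are bounded below. So the problem lies in $\mathcal P_h(L_0)$ for an absolute $L_0$.

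Write $x=tv+y$ with $v^TH_*y=0$. For $[y]\le1$,

$$f(x)\ge\varphi(t)-\tfrac12\xi t^2-C[y],\qquad\text{and}\quad f(x)\le\varphi(t)+C[y]\ \text{ if }|t|\le2.\tag{9}$$

Call $x$ *regular* if $t\in[-\frac18,\frac18]\cup[\frac{15}{16},2]$ and $[y]\le1/(16\sqrt{2\omega})$. At such a point, all the numbers $x_i/v_i$, $i\in T$, lie on the same affine piece of $\varphi$ as $t$. Hence

$$H(x)=H_*,\qquad g=H_*x+\varphi'(t)q,$$

where $q_i=1/(|T|v_i)$ on $T$ and $q_i=0$ elsewhere. In particular $g^Tv=\varphi'(t)-\xi t$, so $\|g\|_*\ge|g^Tv|\ge\frac12$. It suffices to keep the iterates regular.

*One iteration.* At a regular point,

$$d=-\operatorname{sgn}(g^Tv)\Big(\frac{|g^Tv|}{\xi}+\eta\|u_1\|\Big)v,\qquad s=d_--H_*^{-1}g,\qquad v^TH_*s=0.$$

By (7), $[H_*^{-1}g]\le C$, and so $[s]\le C/\xi$. A trial step moves $t$ by $\tau=\alpha\|d\|$ in the direction of $\frac34$, and it moves $y$ by $\alpha^2s$.

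Since $d_-$ and $d$ point the same way, the trial point has norm at least $\tau-C$. Hence there is an absolute $C_1$ such that every trial with $\tau\ge C_1$ has value above $f(0)$ and is rejected. If $\tau<C_1$, then $\alpha\le2C_1\xi$, and

$$[\alpha^2s]\le C\xi,\qquad\alpha^2\Gamma\le C\xi.\tag{10}$$

For small $\theta$ we have $\|d\|\ge1/(2\xi)>\max\{\Delta_0,C_1\}$. Thus, while the iterates are regular, no unchecked step occurs and $\alpha=1$ is rejected. Moreover $[y_k]\le Ck\xi\le Cc_0$ for $k\le c_0/\theta$. We take $c_0$ and $\theta$ so small that these $y_k$ satisfy the bound for regular points, and that the error terms in (9) and (10) are below $\frac1{100}$ for $|t|\le C_1+2$.

*Case (a).* Take $a=1$ and $\zeta=0$. At a regular point all small $\alpha>0$ satisfy (4), because $g^Td<0$. Let $\bar\alpha$ be the largest $\alpha\le1$ that does so. Then $\bar\alpha\le2C_1\xi$, and equality holds in (4).

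The intervals $[\sigma_1^j,\sigma_2^j]$ cover all sufficiently small positive numbers. So $\bar\alpha=\sigma^j$ for some $\sigma\in[\sigma_1,\sigma_2]$, and backtracking with this factor returns $\bar\alpha$. By (10), each step then lowers $f$ by at most $C\xi$, which gives

$$\tfrac34-Cc_0\le f(x_k)\le\tfrac34.$$

The first bound in (9) gives $\rho(t_k)\le\frac78$. For small $c_0$, the second then gives $\rho(t_k)\ge\frac58$. Thus $t_k\in[-\frac18,\frac18]\cup[\frac{11}8,\frac{13}8]$, and $x_k$ is regular by induction.

*Case (b).* Choose $a$ so that $\bar\alpha=\xi/a$ is a power of $\frac12$, and put $\zeta=K_0\theta$ with $K_0$ fixed below. By (8), the trial $\bar\alpha$ has $\tau=1+\zeta+O(\theta)$ at regular points with $t<\frac34$. At the other regular points it has $\tau=1-\zeta+O(\theta)$. The constants in $O(\theta)$ do not depend on $K_0$.

Let $k$ be even and $t_k\in[0,\frac1{32}]$. We show that the next two searches return $\bar\alpha$. In both we have $f(x_k)\le F\le3a/4$, because at most two values are recorded between them and $M\ge2$.

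From $x_k$, trials with $\alpha\ge2\bar\alpha$ reach $t\ge\frac{15}8$, where $\varphi\ge a$. They are rejected, either by (9) or because $\tau\ge C_1$. The trial $\bar\alpha$ reaches $t\in[\frac{15}{16},\frac{17}{16}]$, where $\varphi\le5a/16$, and it is accepted.

From $x_{k+1}$, trials with $\alpha\ge2\bar\alpha$ reach $t\le-\frac{13}{16}$ and are rejected in the same way. The trial $\bar\alpha$ gives a point $x'$ with

$$t'=t_k+2\zeta+O(\theta),\qquad[y'-y_k]=O(\theta).$$

At regular points with $|t|\le\frac18$ we have exactly

$$f=\varphi(t)-\tfrac12\xi t^2+\varphi'(0)q^Ty+\tfrac12y^TH_*y,$$

so $f(x')\le f(x_k)-2\zeta+O(\theta)$. For a large absolute $K_0$, (10) shows that $x'$ is accepted, and $0\le t_{k+2}-t_k\le3\zeta$. If $c_0\le1/(48K_0)$, the induction continues for all $k\le c_0/\theta$. □

For blocks of order at most two, this gives $\Omega(\log(1/h))$ iterations when $m=2$ and $\Omega(1/h)$ iterations when $m=3$.

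## 5 Mesh independent convergence

We now consider factorizations that postpone a set $R\subset\Omega$ to the end. For a constant $K\ge1$, we require the following.

**Condition A.** *If $w_R=0$, then $2L\|w\|_0^2\le\|w\|^2$.*

**Condition B.** *For all $z\in\mathbb R^R$,*
$$K^{-1}\kappa|z|^2\le\min\{\|x\|^2:x_R=z\}\le K\kappa|z|^2.$$

A factorization is *$K$-stable* if it first eliminates the nodes outside such a set $R$ by $1\times1$ pivots, and if $W_{RR}$ and its inverse have spectral norm at most $K$. We index the $u_j$ of the first phase by $J=\Omega\setminus R$ and the others by $R$. From now on, constants may depend on $L$, $K$, $\delta_0$ (defined below) and the parameters of the algorithm other than $M$.

**Lemma 5.1** *There is an absolute $c_1>0$ such that, if $\delta=\delta_0\kappa$ with $0<\delta_0\le c_1$, every $K$-stable factorization of a matrix (3) satisfies:*

(a) *$\lambda_j\ge\delta$ for $j\in J$, and $|\bar\lambda_j|\asymp\kappa$ for $j\in R$;*

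(b) *$\|\sum a_ju_j\|^2\asymp\sum|\bar\lambda_j|a_j^2$ for all coefficients $a_j$.*

**Proof** By Condition A, $\frac12\|w\|^2\le w^THw\le\frac32\|w\|^2$ whenever $w_R=0$. For $j\in J$, the vector $u_j$ vanishes on $R$ and equals $\pm1$ at $j$. Hence $\lambda_j\ge\frac12\|\chi_j\|^2\ge c_1\kappa$.

Put $w=\sum_Ja_ju_j$ and $v=\sum_Ra_ju_j$. Then $\|w\|^2\asymp\sum_J\lambda_ja_j^2$. Also $(Hv)_J=0$, and the bounds on $W_{RR}$ give $|v_R|^2\asymp\sum_Ra_j^2$.

Let $e$ be the minimizer in Condition B for $z=v_R$. It is harmonic on $J$, so $w'=v-e$ satisfies

$$\tfrac12\|w'\|^2\le w'^THw'=-w'^THe\le L\|w'\|\,\|e\|.$$

Thus $\|v\|^2\asymp\|e\|^2\asymp\kappa\sum_Ra_j^2$. Since $\|e\|\le\|w+v\|$, it follows that

$$\|w+v\|^2\asymp\|w\|^2+\|v\|^2\asymp\sum_J\lambda_ja_j^2+\kappa\sum_Ra_j^2.\tag{11}$$

Finally, $|\lambda_j|\le(1+L)\|u_j\|^2\le C\kappa$ for $j\in R$, while $|\bar\lambda_j|\ge\delta_0\kappa$. □

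**Lemma 5.2** *Assume the hypotheses of Lemma 5.1 at a point $x$ of a problem in $\mathcal P_h(L)$. Use the normalized weight, or either weight if $m=1$. Then:*

(a) *$-u^THu\asymp\mu\|u\|^2$;*

(b) *$c(\|g\|_*^2+\mu^3)\le\Gamma\le C(\|s\|+\|d\|)^2$;*

(c) *$f(x+\alpha^2s+\alpha d)\le f(x)-\alpha^2\Gamma+C\alpha^3\Gamma(1+\sqrt\Gamma)$ for $0<\alpha\le1$.*

**Proof** Since $H\succeq A-Lh^mI$, the number of negative $\lambda_j$ is bounded in terms of $L$. Suppose first that there is at least one. All of them have $j\in R$, so (11) gives $\|u\|^2\asymp\kappa$ and $\mu\le C|\lambda_{\min}|/\kappa$. Also $|\lambda_{\min}|\le-u^THu\le\mu\|u\|^2$. Therefore

$$|\lambda_{\min}|\asymp-u^THu\asymp\mu\kappa,$$

which proves (a). As $\nu^2\asymp\kappa$ and $\mu\le L$, we obtain

$$\|\eta u\|\asymp\mu\min\{1,\beta/\|g\|_*\},\qquad E:=-\eta^2u^THu\asymp\mu\|\eta u\|^2\ge c\|\eta u\|^3.\tag{12}$$

If no $\lambda_j$ is negative, (a) and (12) are trivial.

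Put $G=-g^Ts$ and $G_-=-d_-^THd_-$. By Lemma 5.1(b) and duality,

$$G\asymp\|s\|^2,\qquad G_-\asymp\|d_-\|^2,\qquad G+G_-=\sum_j\hat g_j^2/|\bar\lambda_j|\asymp\|g\|_*^2.\tag{13}$$

The safeguard produces cross terms through the set $Z=\{j:-\delta<\lambda_j<0\}$. We have $\sum_Z|\hat g_j|\le C\sqrt{\delta G}$, and hence

$$d_-^THu\le g^Tu+\sum_Z|\hat g_j|\le C\sqrt{\delta G}.$$

If $d_-\ne0$, then $\delta\le-u^THu$. For $j\in Z$ we have $|\lambda_j|\le(\delta|u^THu|)^{1/2}$. These facts give

$$\eta\,d_-^THu\le C\sqrt{EG},\qquad|s^THd|\le\frac\eta\delta\sum_Z|\lambda_j\hat g_j|\le C\sqrt{EG}.\tag{14}$$

Consequently $-d^THd\ge G_-+\frac12E-CG$. Since also $-d^THd\ge0$, we conclude that

$$G+G_-+E\le C\Gamma.\tag{15}$$

The lower bound in (b) follows from (12), (13) and (15). Here, if $\|g\|_*>\beta$, we use $\mu^3\le C\|g\|_*^2$. The upper bound follows from (13) and $|d^THd|\le(1+L)\|d\|^2$.

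For (c), Taylor's theorem, (2) and $g^Td\le0$ show that the change in $f$ is at most

$$-\alpha^2\Gamma+C\alpha^3\big(|s^THd|+\|s\|^2+\|s\|^3+\|d_-\|^3+\|\eta u\|^3\big).$$

By (12)–(15), the bracket is at most $C(\Gamma+\Gamma^{3/2})$. □

The last step uses the usual counting argument for nonmonotone methods (see [3]), extended to the unchecked steps.

**Theorem 5.3** *Let $(f,x_0)\in\mathcal P_h(L)$, let every factorization be $K$-stable, and let $\delta=\delta_0\kappa$ with $0<\delta_0\le c_1$. Use the normalized weight, or either weight if $m=1$. For $0<\varepsilon\le1$, Algorithm NMS generates an $\varepsilon$-critical point within $C(M+1)\varepsilon^{-3}$ iterations, where $C$ is independent of $h$.*

**Proof** Until such a point is generated, Lemma 5.2(b) gives $\Gamma\ge c\varepsilon^3$ and $\|s\|+\|d\|\ge c\varepsilon^{3/2}$. Since $\Delta$ decreases geometrically, there are at most $U=C\log(2/\varepsilon)$ unchecked steps.

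By Lemma 5.2(c), the test (4) holds for all $\alpha\le c/(1+\sqrt\Gamma)$. Every line search therefore ends at a value at most $F-c\min\{1,\Gamma\}\le F-c\varepsilon^3$.

After $M+1$ consecutive line searches, the window contains only values reached by those searches, so $F$ has fallen by $c\varepsilon^3$. The total fall of $F$ is at most $L$, and the line searches form at most $U+1$ runs of consecutive iterations. The number of iterations is thus at most

$$U+(M+1)\big(U+1+L/(c\varepsilon^3)\big).\qquad\square$$

**Remark** The contrast with Theorem 4.1 does not come from the safeguard acting on $H_*$. For a $K$-stable factorization of $H_*$ and $j\in R$, (11) gives

$$c\sqrt\kappa\le\|H_*u_j\|_*\le C|\lambda_j|/\sqrt\kappa,$$

with constants independent of $\delta_0$. So for small $\delta_0$ the safeguard is inactive on $H_*$ here as well.

## 6 Computation of stable factorizations

We recall two properties of Bunch–Parlett pivoting [2]. If the largest diagonal entry of the current Schur complement, in modulus, is at least $(1+\sqrt{17})/8$ times its largest entry, then that diagonal entry is the next pivot. All entries of $W$ have modulus less than 3.

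In one dimension this rule builds a suitable set $R$ by itself.

**Proposition 6.1** *Let $m=1$ and $h\le1/(20\sqrt L)$. The Bunch–Parlett factorization of any matrix (3) is $K$-stable, with $K$ depending only on $L$, however ties are broken.*

**Proof** The set $R$ of nodes not yet eliminated cuts $[0,1]$ into *gaps*. Put $\ell_0=1/(10\sqrt L)$, and suppose that no gap is longer than $\ell_0$. The Poincaré inequality on each gap gives $400L\|w\|_0^2\le\|w\|^2$ when $w_R=0$. Hence Condition A holds.

Let $\phi_i$ be the hat function of $i\in R$ for this partition. Let $w_i$ vanish on $R$ and be such that $H(\phi_i+w_i)$ vanishes off $R$. Testing this equation with $w_i$ gives $399\|w_i\|_0\le\|\phi_i\|_0$ on the interior of each gap. The Schur complement $S_{ij}=\phi_j^TH(\phi_i+w_i)$ is tridiagonal. If $i$ separates gaps of lengths $l$ and $r$, and $j$ is its neighbor across the latter, then

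$$\Big|S_{ii}-\frac1l-\frac1r\Big|\le L(l+r)\le0.01\Big(\frac1l+\frac1r\Big),\qquad|S_{ij}|\le\frac{1.01}r.\tag{16}$$

So the next pivot $p$ is the largest diagonal entry, and it is positive. Successive pivots in this phase are nonincreasing.

The elimination merges gaps of lengths $l\ge r$, and we say that the first *absorbs* the second. By (16), $r\le2.02/p$. Suppose that another gap, of length $r'$, lies beyond the absorbed one. If $r'<l$, the maximality of the pivot and (16) give

$$1/r'\le1/l+4Ll\le1.04/l.$$

Thus $r'\ge0.9\,l$ in every case. Gaps only grow, so the next gap absorbed on that side has length at least $0.9\,l$.

Now take any gap present just after the elimination with pivot $p$. Trace it back, through the absorbing gaps, to a gap of length $h\le2.02/p$. Every gap absorbed along the way has length at most $2.02/p$. If there were at least three absorptions, two of the last three took place on the same side. Just before the earlier of these two, the length was at most $2.02/(0.9p)$. In all cases, therefore, the final length is at most

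$$\frac{2.02}p\Big(3+\frac1{0.9}\Big)<\frac9p.$$

By (16), every gap also has length at least $0.99/p$. So the lengths of the gaps differ by a factor less than 10.

Stop at the first elimination that creates a gap longer than $\ell_0/2$. All gaps then have lengths in $[\ell_0/20,\ell_0]$. Condition A holds, and $|R|\le20/\ell_0$. Condition B holds because its minimizer is the piecewise linear interpolant. Finally, $W_{RR}$ is unit triangular of bounded order with bounded entries, so it and its inverse are bounded. □

**Remark** Pivoting matters even for $m=1$. Without interchanges, and with $b\le2$, the vector $e$ in (6) is linear to the left of $B$ and zero to its right. Then $\|e\|_0\le\|e\|_\infty\le\sqrt{2h}\,\|e\|$, and (6) gives $-u_j^THu_j\le\frac12L^2h\|u_j\|^2$.

In higher dimensions Theorem 3.3 forces a large block, and a coarse lattice provides one.

**Proposition 6.2** *Let $m\in\{2,3\}$, and let $h$ be sufficiently small in terms of $L$. There are a constant $K$, depending only on $L$, and a set $R$ with $|R|\le K/\kappa$ that satisfies Conditions A and B. For any matrix (3), eliminating the other nodes in any order and taking $R$ as the last block gives a $K$-stable factorization.*

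**Proof** For a constant $K'$ fixed below, choose a multiple $\ell$ of $h$ with $\kappa/(2K')\le\ell^m\le\kappa/K'$. For small $h$ this is possible, and $\sqrt h\le\ell\le\frac14$. Put

$$R=\ell\mathbb Z^m\cap[\ell,1-\ell]^m,$$

so that $|R|\le2K'/\kappa$. The cubes $Q_k=k+[-2\ell,2\ell]^m$, $k\in R$, cover $\Omega$ with overlap at most $5^m$.

Let $\bar x_k$ be the mean of $x$ over the lattice points of $Q_k$, and let $\mathcal E_k$ be its energy on the edges in $Q_k$. The normalized discrete cosine eigenfunctions of $Q_k$ are bounded by $C\ell^{-m/2}$, and their eigenvalues are at least $c|j|^2/\ell^2$. Expansion in this basis gives, with absolute constants,

$$h^m\sum_{i\in Q_k}(x_i-\bar x_k)^2\le C\ell^2\mathcal E_k,$$

$$(x_k-\bar x_k)^2\le C\ell^{2-m}\sum_{0<\|j\|_\infty\le4\ell/h}|j|^{-2}\,\mathcal E_k\le\frac C\kappa\,\mathcal E_k.$$

If $x_R=0$, summation over $k$ yields $\|x\|_0^2\le C(\ell^2+1/K')\|x\|^2$. Taking $K'=4CL$ and $h$ small proves Condition A.

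For general $x$, we have $\sum_k\bar x_k^2\le C\ell^{-m}\|x\|_0^2$. The second estimate then gives

$$\kappa|x_R|^2\le C\kappa\ell^{-m}\|x\|_0^2+C\|x\|^2\le C(1+K')\|x\|^2.$$

This is the lower bound in Condition B. For the upper bound take $x=\sum_{k\in R}z_k\chi_{k,\ell}$. It vanishes outside $\Omega$ and satisfies $x_R=z$. The supports have bounded overlap, and Lemma 3.1 with $\ell\ge\sqrt h$ gives $\|\chi_{k,\ell}\|^2\le C\kappa$.

By Condition A, the principal submatrix of $H$ outside $R$ is positive definite. So the factorization exists, and $W_{RR}=I$. □

The extra work consists of $|R|$ solves with a sparse Cholesky factor and one eigendecomposition of order $|R|$. With nested dissection this costs $O(n\log^2n)$ operations for $m=2$ and $O(n^{5/3})$ for $m=3$. The Cholesky factorization itself costs of order $n^{3/2}$ and $n^2$, respectively.

## 7 Conclusions

On the class (1), the capacity of a node decides whether the splitting of [7] survives mesh refinement. In one dimension, complete pivoting finds a quasi-uniform coarse grid and the method is mesh independent. In two and three dimensions, a direction $u_j$ can carry negative curvature of order one only if its block has order $\Omega(\log(1/h))$ or $\Omega(1/h)$, respectively. One block of that order is enough.

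Three questions remain. Theorem 4.1 is a worst case result, and we have not determined how the iteration count grows for one fixed variational problem. Theorem 3.3 bounds each $u_j$ separately, so it does not cover their combinations when $H$ has several negative eigenvalues. Finally, we do not know whether complete pivoting attains curvature of order $\kappa$ in two and three dimensions.
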